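# Limits of Sample-Based Information Elicitation by Pooling Rare Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mechanisms that pay agents by $f$-mutual information must work from samples, and a sample of size $N$ can certify only a limited amount of information. We give a short proof of this limit. One agent pools its rare symbols until every report has probability above $1/M$. Convexity then caps the information, and a union bound shows that the histogram is unlikely to change when $M\gg N^2$. The proof uses one deterministic map and one sample. It needs no resampling, no extremal problem and no data-processing inequality. It covers every convex generator $f$ and every sample size, and it applies even when the estimator knows one marginal exactly.

## 1. Introduction

As information measures come into use for overseeing language models, it matters how much information an overseer can certify from data alone. The main theorem of *Implementability of Information Elicitation Mechanisms with Pre-Trained Language Models* (Anonymous, Theorem 4.7), which we call the source paper, addresses this question. It considers a distribution-free $(1-\delta)$-confidence lower bound $B$ on $f$-mutual information, computed from the histogram of $N$ samples. For large $N$ and $k$, it asserts that

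$$B\le \frac{f(2kN^2)}{2kN^2} \tag{1}$$

with high probability, which its proof specifies as $1-\delta-1.01/k$. For general $f$, the right side needs a further term in $f(0)$, as in the later statement of Robertson & Koyejo (2026). Section 4.1 shows that (1) can be false without this term.

Our observation is that a single deterministic reporting strategy explains the theorem. An agent that merges its rare symbols has little information left, and the overseer almost never sees two symbols that were merged. We contribute the following:

- We prove the general theorem from the definition of convexity and a union bound. The complete proof is Appendix A.1.
- We recover (1) whenever $f(0)\le 0$, for all $N,k\ge1$ and with probability $1-\delta-1/(2k)$.
- We show that the limit persists if the overseer knows one agent's marginal distribution. A variant covers estimators that read the raw sample.

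## 2. Background and Related Work

**Truncation:** McAllester & Stratos (2020) proved the Shannon case. Their plan, which we also follow, is to find a law with little information whose samples resemble the true ones except on a birthday-type event. They sort the atoms, replace the tail by a flat one, and compare the two samples conditionally on having no repeat in the tail. The source paper adapts this argument to general $f$, adding a Lagrange-multiplier lemma that bounds information by support size. That lemma requires further conditions on $f$ (Wang & Gohari, 2025, Section II-C; see also Section 4.1).

**Resampling:** The simplest earlier proof we know is in Appendix F.2 of the revised arXiv version of Robertson & Koyejo (2026). It draws an auxiliary population of $2kN^2$ pairs and bounds the information of its empirical law using a pair of random indices. It then applies the confidence guarantee conditionally on the population, and transfers the conclusion from a resample to a true sample. This is an instance of the sample–resample method of distribution-free inference, which compares sampling with and without replacement (see Müller et al., 2025).

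**Convexity and Pooling:** Bounding the mean of a convex function by its chord is the Edmundson–Madansky inequality (Madansky, 1959). Binette (2018, Lemma 4 and Corollary 2) applies it to $f$-divergences with bounded likelihood ratio. Our Lemma A.1 is a special case, which we prove in full. Pooling sparse cells is an old practice in $\chi^2$ testing (Cochran, 1952).

**Contribution:** To our knowledge, the new step is to obtain the comparison law by pooling the symbols of one variable into minimal blocks. The comparison sample is then a function of the true sample, and the two histograms are usually *equal*. This removes the auxiliary population, the conditional use of the guarantee, and the comparison of two sampling schemes (Table 1).

| | Truncation | Resampling | Pooling |
|---|---|---|---|
| Comparison law | sorted, cut and flattened | random empirical law | law of $(\theta(X),Y)$ |
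| Comparison sample | separate draw | two-stage draw | true sample with $\theta$ applied |
| Guarantee used at | one law | every realized population | one law |
| Transfer to the true law | match conditional laws | average, then pass to sampling without replacement | histograms coincide |

*Table 1. Ingredients of the three arguments.*

## 3. Certifying Information from Histograms

### 3.1. Notation and Setting

Two agents hold signals $(X,Y)$ with joint law $p$ on countable alphabets $\mathcal X\times\mathcal Y$. Let $f:[0,\infty)\to(-\infty,\infty]$ be convex with $f(1)=0$. The $f$-mutual information is

$$I_f(p):=\sum_{x,y}p(x)p(y)\,f\!\left(\frac{p(x,y)}{p(x)p(y)}\right),$$

where the sum is over pairs with $p(x)p(y)>0$. For real $M>1$, define the ceiling

$$C_f(M):=\frac1M f(M)+\Big(1-\frac1M\Big)f(0).$$

### 3.2. Estimator Definition

The overseer draws $S=((X_i,Y_i))_{i=1}^N\sim p^N$. Its histogram $\mathcal H(S)$ is the table of counts with the names of the symbols forgotten. We use only one property of it:

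> **(H)** If $\theta:\mathcal X\to\mathcal X$ is one-to-one on $\{X_1,\dots,X_N\}$, then replacing every $X_i$ by $\theta(X_i)$ leaves $\mathcal H(S)$ unchanged.

The types of McAllester & Stratos and the joint types of Robertson & Koyejo both satisfy (H), and the source paper's argument also relies on names being forgotten. Proposition 4.2 covers histograms that retain the names.

**Definition 3.1.** Fix $N$ and $\delta$. A real-valued function $B$ is a *distribution-free lower bound* if, for every law $q$ on $\mathcal X\times\mathcal Y$,

$$\Pr_{S\sim q^N}\big[B(\mathcal H(S),\delta)>I_f(q)\big]\le\delta.$$

## 4. Theoretical Analysis

### 4.1. Basic Observations

Two examples explain the form of the theorem and of our lemma. Neither is used in the proof.

*The term in $f(0)$ cannot simply be dropped.* Take $f(t)=1-\sqrt t$, which meets all the conditions of the source paper. Since $I_f\ge0$, the constant $B=0$ is a distribution-free lower bound. The right side of (1) is negative, so (1) fails with probability one for all $N,k\ge1$.

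*Small support does not cap information.* Take $f(t)=t^3-t$ and let $X=Y$ be Bernoulli$(\varepsilon)$. The support has two points, yet $I_f=1/\varepsilon+1/(1-\varepsilon)-1$ is unbounded as $\varepsilon\to0$. Wang & Gohari (2025) note this behavior for every superquadratic $f$. We therefore control the smallest probability of a report in place of the number of reports.

### 4.2. Limits of Certification from Samples

**Theorem 4.1.** *Let $B$ be a distribution-free lower bound for samples of size $N\ge1$. For every law $p$ and every real $M>1$,*

$$\Pr_{S\sim p^N}\big[B(\mathcal H(S),\delta)>C_f(M)\big]\le\delta+\frac{N(N+1)}{2M}.$$

The proof is in Appendix A.1. Taking $M=2kN^2$ for any $k\ge1$ gives, with probability at least $1-\delta-1/(2k)$,

$$B(\mathcal H(S),\delta)\le\frac{f(2kN^2)}{2kN^2}+\Big(1-\frac1{2kN^2}\Big)f(0). \tag{2}$$

This contains Theorem 3.3 of Robertson & Koyejo (2026), which states (2) with probability $1-\delta-1/k$.

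Inequality (2) implies (1) whenever $f(0)\le0$, as for Shannon information. Moreover, any $f$ with $f(0)<\infty$ can be replaced by $f(t)+f(0)(t-1)$, which vanishes at zero and has the same $I_f$ and $C_f$. Under this normalization, (1) and (2) are the same inequality.

The proof invokes Definition 3.1 at a single law, that of $(\theta(X),Y)$, and it never alters $Y$. Theorem 4.1 therefore also holds if $B$ is given the true marginal of $Y$, sees the names of the $Y_i$, and is valid only for laws with that marginal. Truncation and resampling do not give this directly, because they change both marginals.

If the estimator can read the names on both sides, the same blocks work once their names are chosen at random (Appendix A.2).

**Proposition 4.2.** *Theorem 4.1 remains true if $B(\mathcal H(S),\delta)$ is replaced, there and in Definition 3.1, by an arbitrary function $B(S,\delta)$ of the sample.*

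### 4.3. Scaling Law

For $f(t)=t\log_2t$ we have $C_f(M)=\log_2M$. Setting $M=2^b$ in Theorem 4.1 gives the following.

**Corollary 4.3.** *Suppose that, under some law, a distribution-free lower bound on Shannon information exceeds $b>0$ bits with probability at least $\delta+\varepsilon$. Then $N(N+1)\ge 2^{b+1}\varepsilon$.*

This is the exponential sample requirement behind the source paper's scaling law for implementability.

## 5. Conclusions and Limitations

The limit on certifying $f$-mutual information follows from one strategy that an agent can actually play: pooling rare reports. The ceiling itself is due to earlier work, and our contribution is the simpler route to it. We attach no importance to the improved constant, since resampling yields a comparable one. Our claim of simplicity concerns Theorem 4.1. The extension in Proposition 4.2 uses auxiliary randomness and can also be proved by resampling. Like the source paper, we treat discrete signals.

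## References

Anonymous. Implementability of information elicitation mechanisms with pre-trained language models. Manuscript submitted to the International Conference on Machine Learning.

Binette, O. A note on reverse Pinsker inequalities. *arXiv:1805.05135*, 2018.

Cochran, W. G. The $\chi^2$ test of goodness of fit. *Annals of Mathematical Statistics*, 23(3):315–345, 1952.

Madansky, A. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 30(3):743–746, 1959.

McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. In *International Conference on Artificial Intelligence and Statistics*, pp. 875–884. PMLR, 2020.

Müller, M. M., Luo, Y., and Barber, R. F. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. *arXiv:2502.06765*, 2025.

Robertson, Z. and Koyejo, S. Let's measure information step-by-step: AI-based evaluation beyond vibes. *Transactions on Machine Learning Research*, 2026. arXiv:2508.05469.

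Wang, C. and Gohari, A. On dependence measures based on $f$-divergence and $\Phi$-entropy. *arXiv:2503.03754*, 2025, revised version.

## A. Omitted Proofs

### A.1. Proof of Theorem 4.1

We begin with the convexity step.

**Lemma A.1.** *If a law $q$ on $\mathcal X\times\mathcal Y$ has $q(x)\ge1/M$ whenever $q(x)>0$, then $I_f(q)\le C_f(M)$.*

*Proof.* We may assume $C_f(M)<\infty$. The ratio $L=q(x,y)/(q(x)q(y))$ satisfies $0\le L\le1/q(x)\le M$, so convexity gives

$$f(L)\le\frac LM f(M)+\Big(1-\frac LM\Big)f(0).$$

Average this with the weights $q(x)q(y)$, under which $L$ has mean one. $\square$

**Theorem 4.1 (restated).** *For every distribution-free lower bound $B$, every law $p$ and every $M>1$,*

$$\Pr_{S\sim p^N}\big[B(\mathcal H(S),\delta)>C_f(M)\big]\le\delta+\frac{N(N+1)}{2M}.$$

*Proof.* Call a set $A\subseteq\mathcal X$ *heavy* if $\Pr[X\in A]>1/M$. Every heavy set has a finite heavy subset. As long as the unused symbols form a heavy set, remove from them a heavy subset with the fewest elements, and call it a *block*. This produces at least one block and fewer than $M$ blocks. By construction,

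$$\text{neither the unused set nor a block with one symbol deleted is heavy.} \tag{3}$$

Let $\theta$ send each block to one of its own symbols, and send the unused symbols to the same place as the first block. Let $q$ be the law of $(\theta(X),Y)$. Every value of $\theta(X)$ has probability above $1/M$, so $I_f(q)\le C_f(M)$ by Lemma A.1. The pooled sample $S'=((\theta(X_i),Y_i))_{i=1}^N$ has law $q^N$, and hence

$$\Pr\big[B(\mathcal H(S'),\delta)>C_f(M)\big]\le\delta.$$

By (H), we have $\mathcal H(S')=\mathcal H(S)$ unless some $X_i$ is unused or, for some $i<j$, $X_j$ is a different symbol in the block of $X_i$. By (3) and independence, each of these $N+\binom N2=N(N+1)/2$ events has probability at most $1/M$. A union bound finishes the proof. $\square$

### A.2. Proof of Proposition 4.2

*Proof.* Form blocks as above, now from the pairs $z\in\mathcal X\times\mathcal Y$ under the law $p$. Independently for each block $A$, choose a representative $z\in A$ with probability $p(z)/p(A)$. Define $q$ by moving the mass of each block to its representative, and the unused mass to the first representative. Every atom of $q$ has mass above $1/M$, so Lemma A.1 gives $I_f(q)\le C_f(M)$ for every choice of representatives.

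Call $s=(z_1,\dots,z_N)$ *clean* if it contains no unused pair and no two distinct pairs from one block. By the same union bound as before, $S\sim p^N$ is clean except with probability at most $N(N+1)/(2M)$.

Fix a clean $s$, and let $A_i$ be the block of $z_i$. The probability that all the $z_i$ are representatives is at least $\prod_i p(z_i)/p(A_i)$, because repeated entries only add factors that are at most one. When they all are, $q^N(s)\ge\prod_i p(A_i)$. Hence $\mathbb E[q^N(s)]\ge p^N(s)$, where the expectation is over the representatives. Summing over the clean $s$ with $B(s,\delta)>C_f(M)$ gives

$$\Pr_{S\sim p^N}\big[S\text{ is clean and }B(S,\delta)>C_f(M)\big]\le\mathbb E\Pr_{S\sim q^N}\big[B(S,\delta)>C_f(M)\big]\le\delta.$$

Adding the probability that $S$ is not clean proves the claim. $\square$
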